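# An Instance-Optimal Regret Bound for Online Optimization of Complex Performance Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online maximization of a concave, smooth function of the confusion matrix by a learner that is given estimates of the conditional label probabilities. The best known regret bound, for the OMMA algorithm, is $O(\frac{\ln n}{n})$ plus a term linear in the estimation error. When the estimator is learned from the data, the second term dominates and typically limits the guarantee to $n^{-1/2}$. Under the same assumptions, we show that only errors comparable to the margin of the optimal classifier matter. For a fixed estimator whose errors can be reversed in sign, we show that the linear term can be replaced by twice the regret that every algorithm must suffer, up to a nearly quadratic remainder. The factor two is optimal. As consequences, we obtain $O(\frac{\ln n}{n})$ regret *including* the cost of learning a logistic model, and we improve the rate of online-to-batch conversion from $O(n^{-1/2})$ to $O(\frac{\ln n}{n})$.

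## 1. Introduction

Classifiers are often judged by a non-linear function of their confusion matrix, such as the geometric or harmonic mean of the class recalls. Under such a metric, the value of one prediction depends on all the others. This is a particular difficulty online, where each prediction is final.

Kotłowski et al. (2024) proposed the Online Metric Maximization Algorithm (OMMA) for this problem. It makes cost-sensitive predictions from a conditional probability estimator (CPE) $\hat\eta_t$, using the current gradient of the metric as the costs. Their main result (Theorem 4.3) concerns concave, $L$-Lipschitz, $M$-smooth metrics, and bounds the regret on $n$ i.i.d. instances by

$$
\frac{Ma(1+\ln n)}{n}+\frac{2bL}{n}\sum_{t=1}^n \mathbb E\|\eta(x_t)-\hat\eta_t(x_t)\|. \tag{1}
$$

Here $\eta$ is the true conditional probability, and $a,b$ depend on the type of task.

The second term of (1) charges every estimation error, whether or not it can affect a decision. Even a well-specified parametric CPE typically has error of order $t^{-1/2}$, so this term hides the fast rate of the first. In this paper we determine how much of it is necessary, without changing the algorithm. Our contributions are as follows.

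- We strengthen (1) so that the error at $x$ is charged only by the amount by which it exceeds a multiple of the optimal classifier's margin at $x$ (Theorem 4.2). Under a margin condition this gives polynomially faster rates.
- For each metric, distribution and fixed CPE with reversible errors, we identify a quantity $V$ that governs the regret. On non-atomic inputs, every algorithm suffers $V-O(1/n)$ for some choice of the signs of the errors. OMMA suffers at most $2V+O(\frac{\ln n}{n}+\varepsilon^2\ln\frac1\varepsilon)$ for all choices, where $\varepsilon$ is the mean error (Theorem 4.4). Neither the factor 2 nor the rate $\frac{\ln n}{n}$ can be improved.
- For strictly monotone binary and multi-label metrics, we prove a comparison with the minimax regret that needs neither reversibility nor the quadratic remainder (Theorem 4.6).
- We extend the analysis to the label-free variant of OMMA, to the classifier obtained by online-to-batch conversion, and to the G-, H- and Q-mean (Section 5).

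**Related work.** The closest follow-up is by Kotłowski, Wydmuch and Dembczyński (2026). They show that (1) also holds against a benchmark that sees all inputs in advance, extend it to label-free updates, and give an online-to-batch conversion at an extra cost of $L\sqrt{a/n}$. These bounds all keep the linear error term. They also treat linear-fractional metrics, which we do not.

The Frank–Wolfe argument behind the first term of (1) appears in online allocation (Agrawal and Devanur, 2015), scheduling (Neely, 2019) and contextual bandits (Do et al., 2022). Narasimhan et al. (2022) use it for batch classification. Neely (2020) showed that the logarithm is necessary in scheduling. Yang et al. (2026) obtained $\tilde O(1/n)$ regret for generalized means of exactly observed utilities.

Margin-dependent bounds for plug-in rules are classical for accuracy (Audibert and Tsybakov, 2007). They are also known for several binary metrics in the batch setting (Yan et al., 2018; Chzhen, 2019; Della Vecchia, 2026). Theorem 4.2 combines this idea with the self-bounding technique of online learning (e.g., Gaillard et al., 2014). It does not require the algorithm's costs to converge.

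Theorem 4.4 builds on an idea from robust linear optimization. There, optimizing at the midpoint of an uncertainty box approximates the minimax regret within a factor of two (Kasperski and Zieliński, 2006; see Mastin et al., 2014, for randomized decisions). Pairs of opposite scenarios give lower bounds (Chassein and Goerigk, 2015). In our problem the objective is non-linear, the input distribution is unknown, and competing algorithms can learn from labels.

## 2. Problem Setup

Instances $(x_t,y_t)\in\mathcal X\times\mathcal Y$ are i.i.d., with input marginal $\mathbb P_{\mathcal X}$ and $\eta(x)=\mathbb E[y\mid x]\in\mathcal P:=\operatorname{conv}\mathcal Y$. In trial $t$ the learner sees $x_t$ and $\hat\eta_t(x_t)$, predicts $\hat y_t$, and then sees $y_t$. The function $\hat\eta_t:\mathcal X\to\mathcal P$ may depend on earlier trials. Its error is $\xi_t=\eta-\hat\eta_t$. We call the CPE *fixed* if $\hat\eta_t=\hat\eta$ for one deterministic function $\hat\eta$.

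Let $C(y,\hat y)$ be the confusion matrix of a single instance.

- In *multi-class* classification, $y,\hat y\in\{0,1\}^m$ are one-hot and $C(y,\hat y)=y\hat y^\top$. We set $a=b=1$.
- In *multi-label* classification, $C(y,\hat y)$ consists of the $m$ blocks $(1-y_j,y_j)^\top(1-\hat y_j,\hat y_j)$. Predictions may be subject to a budget. We set $a=m$ and $b=\sqrt2$.

We extend $C$ affinely in its first argument. Let $\mathcal C$ be the convex hull of the single-instance matrices. Norms and dot products are entrywise Euclidean, and $\mathcal C$ has squared diameter at most $2a$. The learner's utility is $\psi(C_n)$, where $C_n=\frac1n\sum_t C(y_t,\hat y_t)$.

For a randomized classifier $h$, write $C[\eta,h]=\mathbb E\,C(\eta(x),h(x))$. These matrices form a compact convex set $\mathcal K(\eta)$, and we let $\psi^\star(\eta)=\max_{\mathcal K(\eta)}\psi$.

**Regret.** We use two notions:

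$$
R_n=\sup_{h}\mathbb E\,\psi\Big(\frac1n\sum_t C(y_t,h(x_t))\Big)-\mathbb E\,\psi(C_n),
\qquad
\bar R_n=\psi^\star(\eta)-\mathbb E\,\psi(C_n).
$$

The first, with the supremum over deterministic classifiers, is the regret in (1). For concave $\psi$, Jensen's inequality gives $R_n\le\bar R_n$. We therefore state upper bounds for $\bar R_n$ and minimax lower bounds for $R_n$.

Given $\mathbb P_{\mathcal X}$, a fixed CPE and a set $\mathcal S$ of conditional probability functions, let

$$
\mathfrak M_n(\mathcal S)=\inf_{\text{algorithms}}\ \sup_{\mathbb P:\ \eta\in\mathcal S}R_n .
$$

The supremum is over distributions with the given input marginal. The algorithms may be randomized and may know $n$, $\mathbb P_{\mathcal X}$, $\hat\eta$ and $\mathcal S$.

## 3. The algorithm

We recall OMMA (Kotłowski et al., 2024). Ties are broken by any fixed rule.

> **OMMA.** Choose $B_0\in\mathcal C$. For $t=1,\dots,n$:
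> 1. Set $G_t=\nabla\psi(B_{t-1})$.
> 2. Predict $\hat y_t=h_t(x_t)$, where $h_t(x)\in\arg\max_{\hat y}G_t\cdot C(\hat\eta_t(x),\hat y)$.
> 3. Set $Z_t=C(y_t,\hat y_t)$ and $B_t=\frac{t-1}{t}B_{t-1}+\frac1tZ_t$.

Thus $B_t=C_t$ for $t\ge1$.

**Example: multi-label classification without a budget.** Let $\nabla^j_{uv}$ be the partial derivative of $\psi$ with respect to entry $(u,v)$ of block $j$, and put

$$
\beta_j=\nabla^j_{00}-\nabla^j_{01},\qquad \gamma_j=\nabla^j_{11}-\nabla^j_{10},\qquad \alpha_j=\beta_j+\gamma_j .
$$

OMMA predicts label $j$ according to the sign of $\alpha_j\hat\eta_{tj}(x)-\beta_j$, with the coefficients evaluated at $B_{t-1}$. Binary classification is the case $m=1$, and we use this scalar notation in all binary examples.

## 4. Theoretical analysis

We work under the assumption used for (1).

**Assumption 4.1.** On $\mathcal C$, the utility $\psi$ is concave and differentiable, $\|\nabla\psi\|\le L$, and $\nabla\psi$ is $M$-Lipschitz.

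Throughout, $\rho_n=Ma(1+\ln n)/n$. Fix a maximizer $C^\star=C[\eta,h^\star]$ of $\psi$ on $\mathcal K(\eta)$, and let $G^\star=\nabla\psi(C^\star)$. The gap of a prediction is

$$
\Delta(x,\hat y)=\max_{y'}G^\star\cdot C(\eta(x),y')-G^\star\cdot C(\eta(x),\hat y).
$$

The *margin* $\Delta(x)$ is the second smallest gap at $x$. It is zero when the best prediction is not unique.

**Theorem 4.2.** *Under Assumption 4.1, for every sequence of CPEs and every $\lambda\in[0,1)$, OMMA satisfies*

$$
(1-\lambda)\bar R_n\le\rho_n+\Gamma_n(\lambda),\qquad
\Gamma_n(\lambda)=\frac1n\sum_{t=1}^n\mathbb E\Big(\sqrt2\,bL\|\xi_t(x_t)\|-\lambda\Delta(x_t)\Big)_+ .
$$

*In multi-label classification without a budget, the positive part may be replaced by $\sum_j\big(A_j|\xi_{tj}(x_t)|-\lambda\Delta_j(x_t)\big)_+$, where $A_j=\max_{\mathcal C}|\alpha_j|$ and $\Delta_j(x)=|\alpha_j(C^\star)\eta_j(x)-\beta_j(C^\star)|$.*

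The proof is in Appendix A.2. The choice $\lambda=0$ already implies (1). The choice $\lambda=\frac12$ gives the following rates, to which OMMA adapts without tuning.

**Corollary 4.3.** *Suppose also that $\mathbb P(\Delta(x)\le u)\le cu^\nu$ for all $u>0$, where $\nu>0$. Then $\bar R_n\le2\rho_n+O(E_n)$ for each of the following choices:*

1. $E_n=\big(\frac1n\sum_t\mathbb E\|\xi_t(x_t)\|^2\big)^{(1+\nu)/(2+\nu)}$;
2. $E_n=\frac1n\sum_t\mathbb E\sup_x\|\xi_t(x)\|^{1+\nu}$;
3. $E_n=\frac1n\sum_t\sup_x\big(\mathbb E\|\xi_t(x)\|^r\big)^{(1+\nu)/r}$, *for any* $r>1+\nu$.

*The implied constants depend only on $bL$, $c$, $\nu$ and $r$.*

**Example: learning the CPE online.** Consider a binary logistic model with parameter $w^\star\ne0$ in a known ball. Let $x$ have a bounded density on the unit ball, and suppose $\alpha_1(C^\star)\neq0$. Then the margin condition holds with $\nu=1$.

The expected logistic loss is $\mu$-strongly convex on the parameter ball for some $\mu>0$, and its stochastic gradients have norm at most one. Projected stochastic gradient descent with steps $1/(\mu t)$ therefore satisfies $\mathbb E\|w_t-w^\star\|^2\le4/(\mu^2t)$ (Rakhlin et al., 2012, Lemma 1). Part 2 gives **total regret $O(\frac{\ln n}{n})$**, whereas (1) gives $O(n^{-1/2})$.

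Similarly, suppose the pointwise error in part 3 has the usual rate $t^{-s/(2s+d)}$ for $s$-Hölder regression in dimension $d$. Then the regret is $O(\frac{\ln n}{n}+n^{-s(1+\nu)/(2s+d)})$, whereas (1) gives $O(n^{-s/(2s+d)})$.

**The unavoidable part of the error.** Let the CPE be fixed, with $\xi=\eta-\hat\eta$ and $\varepsilon=\mathbb E\|\xi(x)\|$. Call $\tau\in(0,1]$ *admissible* if the reflection

$$
\eta^-=\hat\eta-\tau\xi
$$

takes values in $\mathcal P$. The main case is $\tau=1$, in which we call the errors *reversible*. Some $\tau$ is admissible whenever the estimated probabilities are bounded away from 0 and 1.

Let $\mathcal S$ be the set of measurable $\eta'$ with $\eta'(x)\in\{\eta(x),\eta^-(x)\}$ for every $x$. On each member of $\mathcal S$, the CPE is pointwise at least as accurate as it is on $\eta$. Define

$$
V=\max_{h,h'}\psi\left(\frac{\tau\, C[\eta,h]+C[\eta^-,h']}{1+\tau}\right)-\psi^\star(\hat\eta).
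$$

To interpret $V$, suppose a coin chooses between $\eta$ and $\eta^-$ on each instance, with odds that make their mean $\hat\eta$. Then $V$ is the utility gained by seeing the coin. For binary accuracy and $\tau=1$, direct calculation gives

$$
V=\mathbb E\big(|\xi(x)|-|\hat\eta(x)-\tfrac12|\big)_+ . \tag{2}
$$

The remainder terms are expressed through the function

$$
\Phi(z)=\frac{Mz}{8}\Big(2+\ln\frac{32a}{z}\Big)\quad(0<z\le2a),
$$

with $\Phi(0)=0$ and $\Phi(z)=\Phi(2a)$ for $z>2a$.

**Theorem 4.4.** *Let Assumption 4.1 hold, let the CPE be fixed, and let $\tau$ be admissible. Then OMMA satisfies*

$$
\bar R_n\le\frac{(1+\tau)V+3\rho_n+11\,\Phi(b^2\varepsilon^2)}{\tau}.
$$

*If $\mathbb P_{\mathcal X}$ is non-atomic, then $\mathfrak M_n(\mathcal S)\ge V-Ma/n$. If moreover $\tau=1$, then*

$$
V-\frac{Ma}{n}\ \le\ \mathfrak M_n(\mathcal S)\ \le\ \sup_{\mathcal S}\bar R_n(\mathrm{OMMA})\ \le\ 2V+3\rho_n+11\,\Phi(b^2\varepsilon^2).
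$$

The proof is in Appendices A.3 and B.1. The minimax learner here knows the input distribution and the error at every input up to its sign. OMMA knows neither.

**Remark 4.5.** The Lipschitz constant does not appear in Theorem 4.4. We always have $(1+1/\tau)V\le\sqrt2\,bL\varepsilon$ (Appendix A.3), so the leading term never exceeds the second term of (1). By (2), it can be zero when $\varepsilon>0$.

For strictly monotone metrics we can remove both the admissibility condition and the remainder $\Phi$. In exchange, we compare with errors that are a constant factor larger.

**Theorem 4.6.** *Consider binary or multi-label classification without a budget, with a fixed CPE and non-atomic $\mathbb P_{\mathcal X}$. Let Assumption 4.1 hold. Suppose there are $w_j>0$ and $\kappa\ge1$ such that $\beta_j,\gamma_j\in[w_j,\kappa w_j]$ on $\mathcal C$ for every $j$. Let*

$$
\mathcal B=\{\eta':\mathcal X\to[0,1]^m\ :\ |\eta_j'(x)-\hat\eta_j(x)|\le8\kappa^2|\xi_j(x)|\text{ for all }j,x\}.
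$$

*Then OMMA satisfies $\bar R_n\le10\kappa\,\mathfrak M_n(\mathcal B)+12\kappa\rho_n$.*

The constants multiplying $\mathfrak M_n$ and $|\xi_j|$ do not depend on the number of labels or on their weights. This theorem and the next result are proved in Appendix B.

**Proposition 4.7.**

1. *Let $\psi$ be binary accuracy and let $x$ be uniform on $[0,1]$. For every $c\in(0,2)$ there are a fixed CPE and $\gamma>0$ with the following property. For every $n$ and every algorithm, some $\eta$ with reversible errors has $R_n\ge c\,\mathfrak M_n(\mathcal S)+\gamma$, where $\mathcal S$ is formed from $\eta$ with $\tau=1$.*
2. *No algorithm achieves larger exponents in Corollary 4.3.*
3. *There is a metric satisfying Assumption 4.1 for which every algorithm has worst-case regret $R_n=\Omega(\frac{\ln n}{n})$, even with an exact CPE.*

## 5. Alternative variants of the algorithm

**Updating without labels.** The variant OMMA($\hat\eta$) of Kotłowski et al. (2024) uses $Z_t=C(\hat\eta_t(x_t),\hat y_t)$ in step 3. Put

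$$
\varepsilon_n^2=\frac1n\sum_t\mathbb E\big[(\mathbb E_x\|\xi_t(x)\|)^2\big],
$$

which equals $\varepsilon^2$ for a fixed CPE.

**Theorem 5.1.** *Under Assumption 4.1, for every sequence of CPEs, OMMA($\hat\eta$) satisfies*

$$
\bar R_n\le7\rho_n+2\Gamma_n(\tfrac12)+6\,\Phi(b^2\varepsilon_n^2).
$$

*For a fixed CPE and admissible $\tau$, it also satisfies $\tau\bar R_n\le(1+\tau)V+21\rho_n+20\,\Phi(b^2\varepsilon^2)$.*

Thus ignoring the labels changes only the constants of the remainder terms in Theorem 4.4. Appendix C gives the proof, and shows that a term of order $M\varepsilon^2$ is necessary without labels.

**Returning a classifier.** Let $\bar h_n$ be the uniform mixture of the rules $h_1,\dots,h_n$. Kotłowski et al. (2026, Theorem 3.3) bound its population regret by an expression of the form (1) plus $L\sqrt{a/n}$. We show in Appendix C that this last term is unnecessary.

**Theorem 5.2.** *Under Assumption 4.1, both variants satisfy*

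$$
\psi^\star(\eta)-\mathbb E\,\psi(C[\eta,\bar h_n])\le2\bar R_n+3\rho_n .
$$

**Means of recalls.** In multi-class classification, let $p_j(C)=\sum_kC_{jk}$ and $r_j=C_{jj}/p_j$. The G-, H- and Q-mean have the form $u(C)=\Psi(\sum_jf(r_j))$:

| Metric | $f(r)$ | $\Psi(s)$ |
|---|---|---|
| G-mean | $\ln r$ | $e^{s/m}$ |
| H-mean | $-1/r$ | $-m/s$ |
| Q-mean | $-(1-r)^2$ | $1-\sqrt{-s/m}$ |

We define $u$ by continuity at zero recalls, and give it any value in $[0,1]$ if a class is absent.

These metrics are not concave on $\mathcal C$. For example, the binary matrices $(\mathrm{tp},\mathrm{fn},\mathrm{fp},\mathrm{tn})=(\delta,0,0,1-\delta)$ and $(0,1-\delta,0,\delta)$ violate midpoint concavity for small $\delta$. Hence (1) does not apply to them directly.

Suppose a lower bound $p_0>0$ on the class probabilities is known. Let $\tilde f$ equal $f$ on $[1/(2m^2),\infty)$, continued to the left by its second-order Taylor polynomial. Let $w$ be a positive $C^2$ function with $w(p)=p$ for $p\ge p_0/2$. With $p^\star=\mathbb E y$, define

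$$
\varphi_0(C)=\sum_j\tilde f\Big(\frac{C_{jj}}{w(p_j(C))}\Big),\qquad
\varphi(C)=\varphi_0(C)-\Lambda\|p(C)-p^\star\|^2 .
$$

**Theorem 5.3.** *Let $u$ be one of the three means. For the Q-mean, assume that the optimal population value is below 1. For sufficiently large $\Lambda$, the function $\varphi$ satisfies Assumption 4.1, OMMA makes the same predictions on $\varphi_0$ as on $\varphi$, and*

$$
R_n^{u}\le c\,\big(\bar R_n^{\varphi}+1/n\big).
$$

*Superscripts indicate the metric, and $c$ depends on neither $n$ nor the CPE.*

The proof is in Appendix D. Running OMMA on $\varphi_0$ requires neither $p^\star$ nor $\Lambda$. It attains $O(\frac{\ln n}{n})$ regret for these means with an exact CPE, and the rates of Corollary 4.3 under the margin condition.

## 6. Discussion

Both terms of (1) have the right order in the worst case. On an individual problem, the second can be much too large, and Theorems 4.4 and 4.6 replace it by quantities that no algorithm can avoid.

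These two optimality statements concern a fixed CPE and non-atomic inputs. They allow the signs of the errors to vary too finely to be learned. When the errors have learnable structure, labels can be used to improve the CPE, and Theorem 4.2 applies to the improved sequence. We do not know whether the logarithm in $\Phi$ is necessary, or whether Theorem 4.6 extends to multi-class and budgeted prediction.

## A. Regret bounds

### A.1. Preliminaries

Write $\mathbb E_t$ for expectation given the first $t-1$ trials. Let $\dot C(\xi,y)=C(\eta+\xi,y)-C(\eta,y)$, which is linear in $\xi$ and independent of $\eta$. In both types of task, the definitions give

$$
\|\dot C(\xi,y)\|=b\|\xi\|,\qquad
\|\dot C(\xi,y)-\dot C(\xi,y')\|\le\sqrt2\,b\|\xi\|\,\mathbf 1\{y\ne y'\}. \tag{3}
$$

Define the Bregman divergence and the tangent plane in trial $t$ by

$$
D_B(A)=\psi(B)+\nabla\psi(B)\cdot(A-B)-\psi(A),\qquad
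T_t(A)=\psi(B_{t-1})+G_t\cdot(A-B_{t-1}).
$$

On $\mathcal C$, the function $D_B$ is non-negative and convex, and $T_t=\psi+D_{B_{t-1}}\ge\psi$.

We start from the Frank–Wolfe inequality used by Kotłowski et al. (2024). Smoothness and the diameter bound give

$$
t\psi(B_t)\ge(t-1)\psi(B_{t-1})+T_t(Z_t)-Ma/t .
$$

Summing over $t$, we obtain for both variants

$$
\psi(B_n)\ge\frac1n\sum_tT_t(Z_t)-\rho_n. \tag{4}
$$

By first-order optimality, $C^\star$ maximizes $G^\star\cdot K$ over $K\in\mathcal K(\eta)$. Hence $\Delta(x,h^\star(x))=0$ almost surely, and every algorithm satisfies

$$
\bar R_n=\ell+\mathbb E D_{C^\star}(C_n),\qquad
\ell:=G^\star\cdot(C^\star-\mathbb EC_n)=\frac1n\sum_t\mathbb E\Delta(x_t,\hat y_t)\ge0. \tag{5}
$$

We also need to control changes of the gradient by $D_B$. The usual inequality $\|\nabla\psi(A)-\nabla\psi(B)\|^2\le2MD_B(A)$ can fail on a restricted domain (Drori, 2020). The following substitute uses only Assumption 4.1.

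**Lemma A.1.** *Let $A,A',B\in\mathcal C$, and let $v$ be a difference of two elements of $\mathcal C$. Then*

$$
|(\nabla\psi(A)-\nabla\psi(B))\cdot v|\le D_B(A)+\Phi(\|v\|^2), \tag{6}
$$

$$
D_B(A')\le2D_B(A)+2\Phi(\|A'-A\|^2). \tag{7}
$$

*Proof.* We work in the affine hull of $\mathcal C$, and may assume that $\psi$ is $C^2$. Indeed, contracting the argument towards a relative interior point and then mollifying gives smooth, concave, $M$-smooth functions whose values and gradients converge uniformly on $\mathcal C$.

Put $d=A-B$ and $e=\|v\|$, and assume $e>0$. Let $H_s=-\nabla^2\psi(B+sd)$ and $q(s)=d^\top H_sd$. Then $0\preceq H_s\preceq MI$ and $D_B(A)=\int_0^1(1-s)q(s)\,ds$. The Cauchy–Schwarz inequality for $H_s$ gives

$$
|v^\top H_sd|\le e\sqrt{Mq(s)}\le(1-s)q(s)+\frac{Me^2}{4(1-s)} .
$$

Also $|v^\top H_sd|\le Me\sqrt{2a}$. The left side of (6) is therefore at most

$$
D_B(A)+\int_0^1\min\Big\{\frac{Me^2}{4r},\,Me\sqrt{2a}\Big\}dr
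=D_B(A)+\frac{Me^2}{4}\Big(1+\ln\frac{4\sqrt{2a}}{e}\Big).
$$

The last term is $\Phi(e^2)$, which proves (6).

For (7), take $v=A'-A$. By smoothness,

$$
D_B(A')\le D_B(A)+(\nabla\psi(B)-\nabla\psi(A))\cdot v+\tfrac M2\|v\|^2 .
$$

Now apply (6), and use $\Phi(z)\ge Mz/2$ on $[0,2a]$. ∎

The function $\Phi$ is non-decreasing and concave, with $\Phi(0)=0$. Consequently it is subadditive, and $\Phi(cz)\le c\Phi(z)$ for $c\ge1$. Direct substitution gives $\Phi(2a/n)\le1.2\rho_n$.

### A.2. Proof of Theorem 4.2 and Corollary 4.3

Draw $y_t^\star\sim h^\star(x_t)$ using independent randomness. We suppress the argument $x_t$. Since $\mathbb E_tC(\eta,y^\star_t)=C^\star$ and $T_t(C^\star)\ge\psi(C^\star)$,

$$
\mathbb E_tT_t(Z_t)\ge\psi(C^\star)-\mathbb E_t\,G_t\cdot\big(C(\eta,y_t^\star)-C(\eta,\hat y_t)\big).
$$

The prediction rule gives $G_t\cdot(C(\hat\eta_t,y^\star_t)-C(\hat\eta_t,\hat y_t))\le0$. Together with (4), this yields

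$$
\bar R_n\le\rho_n+\frac1n\sum_t\mathbb E\,G_t\cdot\big(\dot C(\xi_t,y_t^\star)-\dot C(\xi_t,\hat y_t)\big). \tag{8}
$$

By (3), the term inside the expectation is at most $\zeta_t\mathbf 1\{\hat y_t\ne y_t^\star\}$, where $\zeta_t=\sqrt2\,bL\|\xi_t\|$.

The prediction $y_t^\star$ has gap zero, so every other prediction has gap at least $\Delta(x_t)$. Hence

$$
\zeta_t\mathbf 1\{\hat y_t\ne y_t^\star\}\le\lambda\Delta(x_t,\hat y_t)+(\zeta_t-\lambda\Delta(x_t))_+ . \tag{9}
$$

Thus $\bar R_n\le\rho_n+\lambda\ell+\Gamma_n(\lambda)$. Since $\ell\le\bar R_n$ by (5), the first claim follows.

In the multi-label case without a budget, the term inside the expectation in (8) is at most $\sum_jA_j|\xi_{tj}|\mathbf 1\{\hat y_{tj}\ne y^\star_{tj}\}$. Moreover, $\Delta(x_t,\hat y_t)=\sum_j\Delta_j(x_t)\mathbf 1\{\hat y_{tj}\ne y^\star_{tj}\}$. Applying the argument of (9) to each label proves the second claim.

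For the corollary, take $\lambda=\frac12$ and bound $\Gamma_n(\frac12)$ as follows.

1. For every $u>0$, we have $(\zeta_t-\Delta/2)_+\le u\mathbf 1\{\Delta\le2u\}+\zeta_t^2/u$. Take expectations, average over $t$, and choose $u^{2+\nu}=\frac1n\sum_t\mathbb E\zeta_t^2$.
2. Let $u=\sup_x\zeta_t(x)$, which is determined by the past. Then $\mathbb E_t(\zeta_t-\Delta/2)_+\le u\,\mathbb P_{\mathcal X}(\Delta\le2u)\le c2^\nu u^{1+\nu}$.
3. Let $u=\sup_x(\mathbb E\zeta_t(x)^r)^{1/r}$. For fixed $x$, the expectation over the past is at most $\min\{u,\,u^r(2/\Delta(x))^{r-1}\}$. Integrate over $\{\Delta\le2u\}$ and over the shells $\{2^ku<\Delta\le2^{k+1}u\}$, $k\ge1$. The result is $O\big(u^{1+\nu}\sum_{k\ge0}2^{k(1+\nu-r)}\big)=O(u^{1+\nu})$. ∎

### A.3. Proof of the upper bound in Theorem 4.4

Let $\hat C$ maximize $\psi$ on $\mathcal K(\hat\eta)$. Abbreviate

$$
\hat\psi=\psi(\hat C),\qquad \hat G=\nabla\psi(\hat C),\qquad \hat D=D_{\hat C},\qquad \phi=\Phi(b^2\varepsilon^2).
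$$

Let $\bar h$ be the randomized classifier obtained by averaging $h_t$ over both $t$ and the history. Put

$$
K=C[\eta,\bar h]=\mathbb EC_n,\qquad \hat K=C[\hat\eta,\bar h],\qquad v=K-\hat K .
$$

Then $v=\frac1n\sum_t\mathbb Ev_t$, where $v_t=C[\eta,h_t]-C[\hat\eta,h_t]$ has norm at most $b\varepsilon$.

First-order optimality gives $\hat\ell:=\hat G\cdot(\hat C-\hat K)\ge0$. With $S=\hat\ell+\mathbb E\hat D(C_n)$, the definition of $\hat D$ gives the identity

$$
\mathbb E\psi(C_n)=\hat\psi+\hat G\cdot v-S. \tag{10}
$$

*Step 1: $S$ is small.* The rule $h_t$ maximizes $G_t\cdot C[\hat\eta,h]$ over $h$. Therefore

$$
\mathbb E_tT_t(Z_t)=T_t(C[\hat\eta,h_t])+G_t\cdot v_t
\ \ge\ \hat\psi+D_{B_{t-1}}(\hat C)+G_t\cdot v_t
\ \ge\ \hat\psi+\hat G\cdot v_t-\phi,
$$

where the last step is (6). Comparing (4) with (10), we obtain

$$
S\le\rho_n+\phi. \tag{11}
$$

*Step 2: evaluate the same predictions under $\eta^-$.* By admissibility, the matrix

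$$
K^-=C[\eta^-,\bar h]=\hat K-\tau v=K-(1+\tau)v
$$

lies in $\mathcal C$. By (7) and Jensen's inequality, $\hat D(K^-)\le2\hat D(K)+8\phi\le2\mathbb E\hat D(C_n)+8\phi$. Consequently

$$
\psi(K^-)=\hat\psi-\hat\ell-\tau\hat G\cdot v-\hat D(K^-)\ \ge\ \hat\psi-\tau\hat G\cdot v-2S-8\phi .
$$

Adding $\tau$ times (10) cancels the term that is linear in the error:

$$
\tau\,\mathbb E\psi(C_n)+\psi(K^-)\ge(1+\tau)\hat\psi-3S-8\phi .
$$

*Step 3: compare with $V$.* Take $(h,h')=(h^\star,\bar h)$ in the definition of $V$. Concavity gives

$$
\tau\psi(C^\star)+\psi(K^-)\le(1+\tau)(\hat\psi+V).
$$

Subtracting the last two displays, we get

$$
\tau\bar R_n\le(1+\tau)V+3S+8\phi. \tag{12}
$$

Together with (11), this proves the bound.

When $\tau=1$, replacing $\eta$ by another member of $\mathcal S$ only swaps $\eta(x)$ and $\eta^-(x)$ on a set of inputs. This changes neither $V$ nor $\varepsilon$, so the bound is uniform over $\mathcal S$. ∎

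For Remark 4.5, note that by (3) the argument of $\psi$ in the definition of $V$ is within $\frac{\tau}{1+\tau}\sqrt2\,b\varepsilon$ of the point $\frac{\tau C[\hat\eta,h]+C[\hat\eta,h']}{1+\tau}\in\mathcal K(\hat\eta)$.

## B. Lower bounds

### B.1. Proof of the lower bound in Theorem 4.4

Let $\sigma$ be a random variable with finitely many values. Let $\eta_\sigma:\mathcal X\to\mathcal P$ be a family of conditional probability functions with mean $\bar\eta=\mathbb E_\sigma\eta_\sigma$. Define

$$
I=\max_{(h_\sigma)}\psi\big(\mathbb E_\sigma C[\eta_\sigma,h_\sigma]\big)-\psi^\star(\bar\eta).
$$

**Lemma B.1.** *Let $\mathbb P_{\mathcal X}$ be non-atomic and the CPE fixed. For every $n$ and $\gamma>0$ there is a finitely supported prior over functions $\eta'$ such that $\eta'(x)$ has the law of $\eta_\sigma(x)$ for every $x$, and every algorithm has prior-averaged regret*

$$
\mathbb E_{\eta'}R_n\ge I-Ma/n-\gamma .
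$$

*Proof.* Fix maximizers $(h_\sigma)$, and let $K^\circ=\mathbb E_\sigma C[\eta_\sigma,h_\sigma]$. Represent each $h_\sigma$ as a deterministic function of $x$ and a uniform seed $U$.

Partition $\mathcal X$ into $N$ cells of equal probability. Give each cell $i$ an independent mark $(\sigma_i,U_i)$. On cell $i$, set $\eta'=\eta_{\sigma_i}$ and $h'=h_{\sigma_i}(\cdot\,;U_i)$. In the multi-label case, draw the labels independently given their marginals. For each value of the marks, $h'$ is a deterministic classifier, and hence a valid comparator in $R_n$.

Compare this with an ideal process that draws a fresh mark in each trial. The two processes can be coupled to agree unless two inputs share a cell. That event has probability at most $n^2/N$.

In the ideal process, the observed instances are i.i.d. with conditional mean $\bar\eta$. Thus $\mathbb EC_n\in\mathcal K(\bar\eta)$, and the algorithm's expected utility is at most $\psi^\star(\bar\eta)$.

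The comparator's single-instance matrices in the ideal process are i.i.d. with mean $K^\circ$. Their average has total variance at most $2a/n$. By smoothness, its expected utility is at least $\psi(K^\circ)-Ma/n$.

Since $\psi$ is bounded on $\mathcal C$, taking $N$ large completes the proof. ∎

For Theorem 4.4, let $\eta_\sigma=\eta$ with probability $\tau/(1+\tau)$, and $\eta_\sigma=\eta^-$ otherwise. Then $\bar\eta=\hat\eta$, $I=V$ and $\eta'\in\mathcal S$. Letting $\gamma\to0$ gives the lower bound. ∎

### B.2. Proof of Theorem 4.6

Define

$$
O_j=\Big\{x:|\xi_j(x)|>\frac1{8\kappa^2}\Big\},\qquad
N_j=\Big\{x\notin O_j:\ \frac1{4\kappa}\le\eta_j(x)\le1-\frac1{4\kappa}\Big\}.
$$

All thresholds $\beta_j/\alpha_j$ lie in $[\frac1{2\kappa},1-\frac1{2\kappa}]$. Outside $O_j\cup N_j$, the values $\eta_j$ and $\hat\eta_j$ lie strictly on the same side of this interval. There, OMMA and $h^\star$ agree on label $j$ almost surely.

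Let $\bar h$ and $K$ be as in Appendix A.3. Given $x$, draw $\hat y\sim\bar h(x)$ and $y^\star\sim h^\star(x)$ independently, and set

$$
d_j=\mathbb E\big[|\xi_j|\mathbf 1_{N_j}\mathbf 1\{\hat y_j\ne y_j^\star\}\big].
$$

Since $\alpha_j\le2\kappa w_j$ and $|\xi_j|\le1$, inequality (8) implies

$$
\bar R_n\le\rho_n+2\kappa\sum_jw_jd_j+2\kappa\sum_jw_j\mathbb P(O_j). \tag{13}
$$

We bound each sum by the value $I$ of a suitable family. In both families, $\sigma$ is a uniform sign.

*Small errors.* Let $\eta_{\sigma,j}=\eta_j+2\kappa\sigma|\xi_j|\mathbf 1_{N_j}$. These values lie in $[0,1]$ by the definition of $N_j$. The functions belong to $\mathcal B$ because $1+2\kappa\le8\kappa^2$, and their mean is $\eta$.

Let $h_+$ and $h_-$ output the coordinatewise maximum and minimum of $\hat y$ and $y^\star$. Let $Q_j$ equal $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ in block $j$ and zero elsewhere. Computing block by block,

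$$
\mathbb E_\sigma C[\eta_\sigma,h_\sigma]=\tfrac12(K+C^\star)+\kappa\sum_jd_jQ_j .
$$

On $\mathcal C$ we have $\nabla\psi\cdot Q_j=\alpha_j\ge2w_j$. Concavity gives $\psi(\frac12(K+C^\star))\ge\psi(C^\star)-\bar R_n/2$. The value $I_1$ of this family therefore satisfies

$$
I_1\ge2\kappa\sum_jw_jd_j-\bar R_n/2 .
$$

*Large errors.* Let $\eta_{\sigma,j}=(1+\sigma)/2$ on $O_j$, and $\eta_{\sigma,j}=\eta_j$ elsewhere. These functions belong to $\mathcal B$ because $8\kappa^2|\xi_j|>1$ on $O_j$.

Take an optimal classifier for their mean. Obtain $h_\sigma$ by changing its $j$-th output to $(1+\sigma)/2$ on $O_j$, for every $j$. In block $j$, this moves total mass $\mathbb P(O_j)/2$ from off-diagonal entries to the diagonal entries of the same rows. Since $\beta_j,\gamma_j\ge w_j$, the value of this family satisfies

$$
I_2\ge\tfrac12\sum_jw_j\mathbb P(O_j).
$$

Substituting both bounds in (13) gives $\bar R_n\le2\rho_n+2I_1+8\kappa I_2$. The set $\mathcal B$ is defined pointwise, so the priors of Lemma B.1 are supported on it. Hence $I_1,I_2\le\mathfrak M_n(\mathcal B)+Ma/n$. The right side is non-negative because $I_2\ge0$, and $Ma/n\le\rho_n$, so the theorem follows. ∎

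### B.3. Proof of Proposition 4.7

*Part 1.* Accuracy has $M=0$. Choose $\delta\in(0,\frac14)$ with $c(1+4\delta)<2$. Let $\hat\eta\equiv\frac12-\delta$, and consider the instances $\eta=\hat\eta+\frac14\mathbf 1_A$. Their errors are reversible, and (2) gives $V_A=\mathbb P(A)(\frac14-\delta)$.

A learner that knows $A$ can predict 0 outside $A$, and predict 1 with probability $\frac12-2\delta$ inside $A$. For either sign of the error, its conditional regret on $A$ is $(1+4\delta)(\frac14-\delta)$. Thus $\mathfrak M_n(\mathcal S)\le(1+4\delta)V_A$.

Now apply Lemma B.1 with $\eta_\sigma=\hat\eta+\sigma/4$ and $\sigma\sim\mathrm{Bernoulli}(4\delta)$. Here $\bar\eta\equiv\frac12$, so

$$
I=\mathbb E|\eta_\sigma-\tfrac12|=2\delta(1-4\delta).
$$

The resulting random set $A$ has $\mathbb EV_A=\delta(1-4\delta)$. Up to an arbitrarily small loss, the prior average of $R_n-c\,\mathfrak M_n(\mathcal S)$ is therefore at least $(2-c(1+4\delta))\,\delta(1-4\delta)>0$. Take $\gamma$ to be half of this number.

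*Part 2.* Use accuracy with uniform inputs. Let $\hat\eta=\frac12$ and $|\xi|=\delta$ on a set of probability $\delta^\nu$, and let $\eta=\hat\eta=1$ elsewhere. Every member of $\mathcal S$ satisfies the margin condition with $c=1$. By (2) and Theorem 4.4, $\mathfrak M_n(\mathcal S)\ge\delta^{1+\nu}$. Each of the three quantities $E_n$ equals $\delta^{1+\nu}$. Let $\delta\to0$.

*Part 3.* We follow the reduction to estimation of Neely (2020). Let

$$
\psi(C)=C_{00}+C_{11}-(C_{01}+C_{11}-\tfrac12)^2,\qquad \eta(x)=\hat\eta(x)=x\in[0,1].
$$

For $\theta\in[0.45,0.55]$, give $x$ the density $1+\frac{2\theta-1}{\theta(1-\theta)}(2x-1)$. This density is at least $\frac12$, and $\mathbb P(x>\theta)=\theta$.

At the confusion matrix of $\mathbf 1\{x>\theta\}$, the linearized gain from predicting 1 rather than 0 is $2(x-\theta)$. This classifier therefore satisfies the first-order condition and is optimal, with $\Delta(x)=2|x-\theta|$.

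Let $\pi_t(x)$ be the probability, given the past, that the algorithm predicts 1 at $x$. Define

$$
\hat\theta_t=\int_0^1(1-\pi_t(x))\,dx,\qquad g(x)=|\pi_t(x)-\mathbf 1\{x>\theta\}| .
$$

Then $0\le g\le1$ and $\int g\ge|\hat\theta_t-\theta|$. Hence

$$
\mathbb E_t\Delta(x_t,\hat y_t)\ge\int_0^1|x-\theta|\,g(x)\,dx\ge\tfrac14\Big(\int g\Big)^2\ge\tfrac14(\hat\theta_t-\theta)^2 .
$$

The Fisher information of one instance is bounded by a constant $J$. Choose a smooth prior for $\theta$ that vanishes at the endpoints and has finite Fisher information $J_0$. The van Trees inequality (Gill and Levit, 1995) bounds the prior-averaged squared error below by $1/((t-1)J+J_0)$.

By (5), the prior average of $\bar R_n$ is thus $\Omega(\frac{\ln n}{n})$. The optimal classifier is deterministic, so smoothness gives $R_n\ge\bar R_n-Ma/n$. ∎

## C. OMMA($\hat\eta$) and online-to-batch conversion

**Proof of Theorem 5.1.** The difference $C_n-B_n$ is the average of

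$$
W_t=C(y_t,\hat y_t)-C(\hat\eta_t(x_t),\hat y_t).
$$

We have $\|W_t\|^2\le2a$ and $\|\mathbb E_tW_t\|\le b\,\mathbb E_x\|\xi_t(x)\|$. Separating the conditional means from the martingale differences gives $\mathbb E\|C_n-B_n\|^2\le2b^2\varepsilon_n^2+4a/n$.

Write $\phi=\Phi(b^2\varepsilon_n^2)$. By (7) and the properties of $\Phi$, every fixed $B\in\mathcal C$ satisfies

$$
\mathbb ED_B(C_n)\le2\,\mathbb ED_B(B_n)+4\phi+5\rho_n. \tag{14}
$$

For the first claim, let $u_t=\mathbb E_t\dot C(\xi_t,y_t^\star)$, so that $C[\hat\eta_t,h^\star]=C^\star-u_t\in\mathcal C$. The prediction rule, concavity and smoothness give, in turn,

$$
\mathbb E_tT_t(Z_t)\ge T_t(C^\star-u_t)\ge\psi(C^\star-u_t)\ge\psi(C^\star)-G^\star\cdot u_t-\tfrac M2\|u_t\|^2 .
$$

On the other hand,

$$
\mathbb E\psi(B_n)=\psi(C^\star)-\ell-\frac1n\sum_t\mathbb E\,G^\star\cdot\dot C(\xi_t,\hat y_t)-\mathbb ED_{C^\star}(B_n).
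$$

Combine these two displays through (4), using $\frac M2b^2\varepsilon_n^2\le\phi$. Then apply (3) and (9) with $\lambda=\frac12$:

$$
\begin{aligned}
\ell+\mathbb ED_{C^\star}(B_n)
&\le\rho_n+\phi+\frac1n\sum_t\mathbb E\,G^\star\cdot\big(\dot C(\xi_t,y_t^\star)-\dot C(\xi_t,\hat y_t)\big)\\
&\le\rho_n+\phi+\tfrac12\ell+\Gamma_n(\tfrac12).
\end{aligned}
$$

Hence $\ell+2\mathbb ED_{C^\star}(B_n)\le2\rho_n+2\phi+2\Gamma_n(\frac12)$. The first claim follows from (5) and (14).

For the second claim, use the notation of Appendix A.3. Now $\mathbb EB_n=\hat K$ and $\mathbb E_tT_t(Z_t)\ge T_t(\hat C)\ge\hat\psi$. Thus (4) gives $\hat\ell+\mathbb E\hat D(B_n)\le\rho_n$, and (14) gives $S\le7\rho_n+4\phi$. The derivation of (12) did not use the update rule, so substituting this bound proves the claim. ∎

**A quadratic term is necessary without labels.** Let $\psi(C)=-\frac M4(C_{01}-C_{10})^2$, $\hat\eta\equiv\frac12$ and $\eta\equiv\frac12\pm\varepsilon$. Then $V=0$ and $\psi^\star(\eta)=0$. An algorithm that ignores labels has the same expected rate $q$ of positive predictions under both signs, and

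$$
\mathbb E(C_{n,01}-C_{n,10})=q-\tfrac12\mp\varepsilon .
$$

By Jensen's inequality, $\bar R_n\ge M\varepsilon^2/4$ for at least one sign.

**Proof of Theorem 5.2.** Let $\bar K=C[\eta,\bar h_n]=\frac1n\sum_t\mathbb E_tC(y_t,\hat y_t)$. Then $C_n-\bar K$ is an average of martingale differences. Hence $\mathbb E\bar K=\mathbb EC_n$ and $\mathbb E\|C_n-\bar K\|^2\le2a/n$. By (7) and (5),

$$
\psi(C^\star)-\mathbb E\psi(\bar K)=\ell+\mathbb ED_{C^\star}(\bar K)
\le\ell+2\mathbb ED_{C^\star}(C_n)+2\Phi(2a/n)\le2\bar R_n+3\rho_n. \qquad ∎
$$

## D. Proof of Theorem 5.3

All functions involved depend on $C$ only through its linear image $z=(d,p)\in[0,1]^{2m}$, where $d_j=C_{jj}$.

*The function $\varphi$.* The Hessian of $\varphi_0$ is bounded on this cube. Its $dd$-block is uniformly negative definite, since $\tilde f''<0$. By the Schur complement criterion, for large $\Lambda$ the function $\varphi$ is $\mu$-strongly concave in $z$ for some $\mu>0$. In particular, it satisfies Assumption 4.1.

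The row sums $p(C(\hat\eta,\hat y))=\hat\eta$ do not depend on $\hat y$. The gradient of the penalty therefore adds the same amount to the score of every prediction, and does not affect OMMA.

*The maximizers agree.* Let $C^\star$ maximize $u$ on $\mathcal K(\eta)$, with image $z^\star$ and recalls $r^\star_j$. Uniform guessing has all recalls equal to $1/m$.

- For the H-mean, this implies $\sum_j1/r_j^\star\le m^2$, so $r_j^\star\ge1/m^2$.
- For the G-mean, it implies $r_j^\star>0$. First-order optimality in the direction of the constant classifier $j$ then gives $1/r_j^\star\le m$.
- For the Q-mean, $\tilde f=f$ everywhere.

In all cases, $u=\Psi(\varphi_0)$ near $z^\star$, and $\Psi':=\Psi'(\varphi_0(z^\star))$ is positive and finite. Since $p=p^\star$ on $\mathcal K(\eta)$, the matrix $C^\star$ is a local maximizer of $\varphi$ there, and hence a global one. Strong concavity shows that $z^\star$ is unique.

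The function $u$ is bounded, and is $C^2$ near $z^\star$. Hence there are an open neighborhood $\mathcal U$ of $z^\star$ and a constant $c_1$ such that, for all $z'\in\mathcal U$ and all feasible $z$,

$$
|u(z)-u(z')-\nabla u(z')\cdot(z-z')|\le c_1\|z-z'\|^2. \tag{15}
$$

*The algorithm's utility.* Let $z_n$ be the image of $C_n$. Applying (5) to $\varphi$ gives

$$
\bar R_n^\varphi\ge\ell+\tfrac\mu2\,\mathbb E\|z_n-z^\star\|^2,\qquad \ell\ge0 .
$$

The $p$-component of $\mathbb Ez_n-z^\star$ is zero, and $\nabla_du(z^\star)=\Psi'\,\nabla_d\varphi(z^\star)$. Thus (15) yields

$$
u(z^\star)-\mathbb Eu(z_n)\le\Psi'\ell+c_1\mathbb E\|z_n-z^\star\|^2\le\max\{\Psi',2c_1/\mu\}\,\bar R_n^\varphi .
$$

*The comparator's utility.* Let $z(h)$ be the image of $C[\eta,h]$. Its empirical version has mean $z(h)$ and total variance $O(1/n)$, uniformly in $h$.

If $z(h)\in\mathcal U$, then (15) bounds the expected empirical utility by $u(z(h))+O(1/n)\le u(z^\star)+O(1/n)$.

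Otherwise, compactness and the uniqueness of $z^\star$ give $u(z(h))\le u(z^\star)-\delta$, for some $\delta>0$ independent of $h$. The function $u$ is bounded, and is uniformly continuous on $\{C\in\mathcal C:\min_jp_j\ge p_0/2\}$. By Chebyshev's inequality, the expected empirical utility is then $u(z(h))+o(1)$, uniformly in $h$. This is below $u(z^\star)$ for large $n$.

The benchmark in $R_n^u$ is therefore at most $u(z^\star)+O(1/n)$. Combining this with the bound on the algorithm's utility completes the proof. ∎
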